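# Staggered Portfolios under Per-Asset Fixed Transaction Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

The ergodic impulse control problem associated with small transaction costs in the Merton problem is studied when a fixed fee is charged for each asset traded. Proportional costs may also be present. The risky assets are close substitutes: they have the same expected return, fees and loading on a single risk factor, and independent tracking errors with variances of order $\delta$. The optimal cost is expanded to first order in $\delta$ for any number of assets. The coefficient is discontinuous in the Merton weights, exactly where two weights have a rational ratio. As $\delta\to0$, all strategies that are optimal to this order avoid a neighborhood of the Merton portfolio if and only if some ratio of two weights is a quotient of odd integers. For identical assets, the composition of the portfolio concentrates on the vertices of a permutohedron.

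## 1 Introduction

This paper concerns an investor who pays a fixed fee for every asset she trades. Without costs she would hold the Merton portfolio at all times. With small fixed costs, the usual prescription is to let the holdings drift inside a no-trade region and to bring them back when they leave it. Most of the literature is about the size and shape of that region, and the role of the Merton portfolio as the center of the policy is seldom in doubt.

The solved cases support this view. If one flat fee pays for rebalancing the whole portfolio, the asymptotic no-trade region is an ellipsoid and every trade ends at the Merton portfolio, whatever the correlations. This was found by Atkinson and Wilmott [4] and proved for the consumption problem by Altarovici, Muhle-Karbe and Soner [2]. For separate fees, Liu [11] showed that the problem splits into one-dimensional problems if the assets are independent and utility is exponential.

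Less is known when separate fees meet correlated assets. Formal homogenization leads to an ergodic impulse control problem for Brownian motion. Cai, Rosenbaum and Tankov [6] proved that the linear programming form of this problem gives an asymptotic lower bound for tracking costs. Altarovici, Reppen and Soner [3, Sections 5.8–5.9] solved it numerically for two moderately correlated assets. They found pinched no-trade regions and restart sets made of lines around the Merton portfolio, and they simulated long-term distributions. Their experiments suggest a basic question: *when each asset has its own fee, does the investor still aim at the Merton portfolio?*

A small calculation shows why she might not. Take two almost identical funds. To save fees, she corrects her total exposure by trading an amount $m$ of only one of them. If the holdings start out equal, their difference alternates between $0$ and $\pm m$, with mean square $m^2/2$. If they start $m/2$ apart, the difference alternates between $\pm m/2$, with mean square $m^2/4$. The second policy never visits the Merton portfolio and is better diversified.

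Staggering is known in other settings. Sheshinski and Weiss [13] determined when it is optimal for a multiproduct monopolist facing deterministic inflation. Caplin and Leahy [7] found a uniform cross-section of firms that is preserved by a common Brownian shock. Number theory also enters deterministic inventory staggering; see Alon and Segev [1]. To our knowledge, the effect has not been identified in portfolio choice.

## Main themes

We study the ergodic problem of [3] for $d\ge2$ close substitutes (Assumption 2.1), in the limit of small tracking errors. All theorems concern this problem. Its derivation from the consumption problem is formal in [3], and we do not revisit it.

The first theme is the optimal cost. Theorem 2.2 gives its first-order correction, which is attained by distributing the trades among the assets according to the apportionment method of Webster and Sainte-Laguë [5, 12], with optimized offsets. For two assets with relative Merton weights $p_1,p_2$, the normalized coefficient is
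$$
\frac{1-q^{-2}}{12p_1p_2}\quad\text{if $p_1$ is rational with reduced denominator $q$},\qquad \frac1{12p_1p_2}\quad\text{otherwise}.
$$
The dependence on rationality is robust. It survives perturbations of the weights of size $o(\delta^{1/4})$, and this exponent is sharp.

The second theme is the long-term distribution. Theorem 2.3 locates it for every asymptotically optimal family of strategies, with no assumption on their form. Theorem 2.4 answers the question above by a parity criterion.

## 2 Model and main results

### 2.1 Market and fees

Let $\mathbf 1=(1,\dots,1)^\top$ and $\mathcal S=\{p\in(0,1)^d:p\cdot\mathbf 1=1\}$.

**Assumption 2.1.** *The $d\ge2$ risky assets have the same fees, the same expected return $\bar\mu>r$, and covariance matrix*
$$
\sigma\sigma^\top=\bar\sigma^2\big((1-\delta)\mathbf 1\mathbf 1^\top+\delta\operatorname{diag}[p]^{-1}\big),\qquad \delta\in(0,1),\ p\in\mathcal S .
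$$

This is the general covariance matrix of funds that follow one index with independent tracking errors. Since $\sigma\sigma^\top p=\bar\sigma^2\mathbf 1$, the Merton position at wealth $z$ is $\theta(z)p$ for a scalar $\theta(z)>0$. Neither $\theta$ nor the frictionless value function $v$ depends on $(\delta,p)$. We suppose that $v_z>0>v_{zz}$ and $\theta_z\ne1$ at the wealth level considered.

In the ergodic problem of [3, Sections 5.3 and 5.8], the rescaled deviation $\xi$ from the Merton position diffuses with volatility matrix
$$
\alpha=\theta\,(I-\theta_zp\mathbf 1^\top)\operatorname{diag}[p]\,\sigma .
$$
The running cost is $-\frac12v_{zz}|\sigma^\top\xi|^2$, and an order of size $m$ in one asset costs $v_z(1+\nu_p|m|)$, where $\nu_p\ge0$. The minimal average cost is denoted by $a(z)$.

We split $\xi$ into its *exposure* $s$ and its *composition* $\eta$:
$$
s=\xi\cdot\mathbf 1,\qquad \eta=P\xi:=\xi-sp\in H:=\mathbf 1^\perp,\qquad \|\xi\|^2:=\sum_i\frac{\xi_i^2}{p_i}=s^2+\|\eta\|^2 .
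$$
With $\Gamma=\operatorname{diag}[p]-pp^\top$, direct calculation gives
$$
|\sigma^\top\xi|^2=\bar\sigma^2(s^2+\delta\|\eta\|^2),\qquad 
\alpha\alpha^\top=\bar\sigma^2\theta^2\big((1-\theta_z)^2pp^\top+\delta\Gamma\big).
$$

### 2.2 The ergodic control problem

Let $m_*>0$ and $L\ge1$ be the unique solution of
$$
L^2=1+\nu_pm_*,\qquad m_*^4L=-12\,\theta^2(1-\theta_z)^2v_z/v_{zz}.
$$
Measure positions in units of $m_*$, and time in units of $m_*^2/(\bar\sigma\theta(1-\theta_z))^2$. Put
$$
\kappa=(1-\theta_z)^{-2},\qquad K=L/6,\qquad \nu=L(L^2-1)/6 .
$$
Then $a(z)=-\frac12v_{zz}\bar\sigma^2m_*^2\,a_\delta(p)$, where $a_\delta(p)$ is the value of the following problem. The parameters $d$, $L$ and $\kappa$ are fixed from now on.

Let $B$ be a standard Brownian motion, and $W$ an independent $H$-valued Brownian motion with covariance $\Gamma$. A *strategy* is a sequence of orders $(\tau_n,j_n,m_n)$. The stopping times $\tau_n$ are nondecreasing and tend to infinity, and the asset $j_n$ and the size $m_n\in\mathbb R$ are $\mathcal F_{\tau_n}$-measurable. A trade in several assets consists of several simultaneous orders. The state and the cost are
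$$
\xi_t=\xi_{0-}+pB_t+\sqrt{\kappa\delta}\,W_t+\sum_{\tau_n\le t}m_ne_{j_n},
$$
$$
J=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T(s_t^2+\delta\|\eta_t\|^2)\,dt+\sum_{\tau_n\le T}(K+\nu|m_n|)\Big],
$$
and $a_\delta(p)=\inf J$. The deterministic initial position does not affect this value. We write $\xi^{n-}$ and $\xi^{n+}$ for the positions before and after the $n$-th order.

For $\delta=0$ only the exposure matters, and the solution is a classical control band [8, 10]. The exposure is moved from $\pm b$ to $\pm c$ at average cost $a_0$, where
$$
b=\frac{L+1}2,\qquad c=\frac{L-1}2,\qquad a_0=\frac{3L^2+1}{12}.
$$
Trades thus have size one. Let $\varpi$ be the law of the sum of independent uniform variables on $[-\frac12,\frac12]$ and $[-\frac L2,\frac L2]$.

A *long-term distribution* of a strategy is a weak limit point of $\frac1T\int_0^T\operatorname{Law}(\xi_t)\,dt$ as $T\to\infty$. These averages are tight if $J<\infty$. A family of strategies for the parameters $(\delta,p^\delta)$ is *asymptotically optimal* if its costs satisfy $J_\delta\le a_\delta(p^\delta)+o(\delta)$. A *limit distribution* of a family is a weak limit of its long-term distributions along a sequence $\delta\to0$.

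### 2.3 Main results

Write $\langle x\rangle=x-\lfloor x+\frac12\rfloor$. Let $\mathcal C(p)$ be the set of pairs $i<j$ for which $p_i/p_j$ is rational. For such a pair, write $p_i/p_j=n_{ij}/n_{ji}$ in lowest terms. Set $o_{ij}=\frac12$ if both integers are odd, and $o_{ij}=0$ otherwise. Define
$$
\Lambda_0(p)=\frac1{12}\Big(\sum_i\frac1{p_i}+d-2\Big),
$$
$$
\Phi_p(y)=\Lambda_0(p)+\sum_{(i,j)\in\mathcal C(p)}\frac{\langle n_{ji}y_i-n_{ij}y_j+o_{ij}\rangle^2-\frac1{12}}{n_{ij}n_{ji}},\qquad \Lambda(p)=\min_{y\in\mathbb R^d}\Phi_p(y). \tag{2.1}
$$
The function $\Phi_p$ is continuous and invariant under translations by $\mathbb Z^d+\mathbb Rp$. Its mean over the unit cube is $\Lambda_0(p)$, so $\Lambda\le\Lambda_0$.

**Theorem 2.2.** *Let $p\in\mathcal S$ and $p^\delta\to p$ as $\delta\to0$.*

(i) *If $|p^\delta-p|=o(\delta^{1/4})$, then $a_\delta(p^\delta)=a_0+\delta\Lambda(p)+o(\delta)$.*

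(ii) *If $p\in\mathbb Q^d$, then $a_\delta(p)=a_0+\delta\Lambda(p)+O(\delta^{3/2})$.*

(iii) *If $\delta^{-1/4}|p^\delta_i/p^\delta_j-p_i/p_j|\to\infty$ for every $(i,j)\in\mathcal C(p)$, then $a_\delta(p^\delta)=a_0+\delta\Lambda_0(p)+o(\delta)$.*

Proposition 5.1 shows that $\Lambda(p)<\Lambda_0(p)$ whenever $\mathcal C(p)\ne\emptyset$. Hence the exponent $1/4$ is sharp.

The optimal compositions are described by the compact sets
$$
V=P\big([-\tfrac12,\tfrac12]^d\big),\qquad V^*=\{\eta\in V:\Phi_p(\eta)=\Lambda(p)\}.
$$
Let $[\eta]$ denote the class of $\eta$ in the torus $\mathbb T=H/(H\cap\mathbb Z^d)$. The vectors $Pe_i$ all have the same class, which we call $\omega$.

**Theorem 2.3.** *Let $p\in\mathcal S$ and $|p^\delta-p|=o(\delta^{1/4})$. The long-term distributions of an asymptotically optimal family are tight as $\delta\to0$. Under each limit distribution, $\eta\in V^*$ almost surely, the law of $[\eta]$ is invariant under translation by $\omega$, and $s$ is independent of $[\eta]$ with law $\varpi$.*

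The Merton portfolio is the point $\xi=0$.

**Theorem 2.4.** *Let $p\in\mathcal S$ and $|p^\delta-p|=o(\delta^{1/4})$.*

(i) *Suppose that $p_i/p_j$ is a quotient of two odd integers for some $i\ne j$. Then there is a neighborhood $O$ of the origin such that every asymptotically optimal family satisfies*
$$
\lim_{\delta\to0}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T1_O(\xi_t)\,dt+\sum_{\tau_n\le T}1_O(\xi^{n+})\Big]=0. \tag{2.2}
$$

(ii) *Otherwise $\Lambda(p)=\Phi_p(0)$, and there is an asymptotically optimal family all of whose limit distributions have the origin in their support.*

In case (i), both the fraction of time spent near the Merton portfolio and the frequency of trades that end near it tend to zero.

## 3 Proof of Theorem 2.2

We write $\Phi=\Phi_p$. The letter $C$ denotes constants that are independent of $\delta$ and of time.

### 3.1 Apportionment

Define the periodic Lipschitz function
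$$
F(\eta)=\min\{\|\eta-l\|^2:l\in H\cap\mathbb Z^d\},\qquad \eta\in H .
$$
It is the least loss that can be reached by reassigning unit trades among the assets. We also regard $F$ and $\Phi$ as functions on $\mathbb T$. Clearly $F(\eta)\le\|\eta\|^2$, and
$$
F(\eta)=\|\eta\|^2\iff\eta\in V. \tag{3.1}
$$
Indeed, if $u\in[-\frac12,\frac12]^d$ and $l\in H\cap\mathbb Z^d$, then $\|Pu-l\|^2-\|Pu\|^2=\|u-l\|^2-\|u\|^2\ge0$. Conversely, if $F(\eta)=\|\eta\|^2$, comparison with the points $l=e_i-e_j$ gives
$$
\max_j\,(-\tfrac12-\eta_j)/p_j\le\min_i\,(\tfrac12-\eta_i)/p_i .
$$
For $t$ between these two numbers, $\eta+tp$ lies in the cube.

Fix an offset $y\in\mathbb R^d$. For $t\in\mathbb R$ put
$$
u_i(t)=\langle y_i+tp_i\rangle,\qquad U(t)=u(t)\cdot\mathbf 1,\qquad k(t)=y+tp-u(t)\in\mathbb Z^d .
$$
The coordinates of $k$ increase by unit jumps. Executing simultaneous jumps one at a time, in the order of their indices, produces a path $(k^n)_{n\in\mathbb Z}$ with
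$$
k^n\cdot\mathbf 1=n,\qquad k^n=k^{n-1}+e_{i_n}.
$$
For $y=0$ and $n\ge0$, the vector $k^n$ is Webster's apportionment of $n$ seats to populations $p$.

Set $y^n=P(y-k^n)$. Then $[y^n]=[Py]-n\omega$ and $\Phi(y^n)=\Phi(y)$. Moreover $y^n\in V$, because $y+tp-k^n$ lies in the closed cube at the time of the $n$-th jump. In view of (3.1), this is Sainte-Laguë's least squares property [12].

**Lemma 3.1.** *Let $\mathcal M[g]=\lim_{T\to\infty}\frac1T\int_0^Tg(t)\,dt$. Then*
$$
\lim_{N\to\infty}\frac1N\sum_{n=1}^NF([Py]-n\omega)=\Phi(y)=\Lambda_0(p)-\frac d{12}+\mathcal M[U^2]. \tag{3.2}
$$

*Proof. Step 1.* We have $\mathcal M[u_i^2]=\frac1{12}$. If $p_i/p_j$ is irrational, Weyl's equidistribution theorem gives $\mathcal M[u_iu_j]=0$. For coprime positive integers $n,n'$, Parseval's identity gives a shifted form of Franel's integral [9]:
$$
\int_0^1\langle x+nt\rangle\langle x'+n't\rangle\,dt
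=\sum_{l\ne0}\frac{(-1)^{l(n+n')}e^{2\pi\mathrm il(n'x-nx')}}{4\pi^2l^2nn'}
=\frac{\langle n'x-nx'+o\rangle^2-\frac1{12}}{2nn'}.
$$
Here $o=\frac12$ if $n,n'$ are both odd, and $o=0$ otherwise. Expanding $U^2$ proves the second equality in (3.2).

*Step 2.* Consider the bounded function $\Psi=U\|u\|^2-\frac13U^3$. Between jumps, $U'=1$ and $(\|u\|^2)'=2U$, so $\Psi'=\|u\|^2+U^2$.

At the $n$-th jump, one coordinate of $u$ changes from $\frac12$ to $-\frac12$. Thus $\|u\|^2$ is unchanged and $U$ falls from $U_-$ to $U_+=U_--1$. Since $\|Pu\|^2=\|u\|^2-U^2$, the decrease of $\Psi$ is
$$
\|u\|^2-\tfrac12(U_-^2+U_+^2)+\tfrac16=\tfrac12\big(\|y^{n-1}\|^2+\|y^n\|^2\big)+\tfrac16 .
$$
There are $T+O(1)$ jumps in $[0,T]$. As $\Psi$ is bounded, the averages of $\|y^n\|^2=F(y^n)$ converge to $\mathcal M[\|u\|^2+U^2]-\frac16$. By Step 1 this equals $\Phi(y)$. □

### 3.2 Averaging over the exposure

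As in the linear programming approach of [6], we identify occupation measures through test functions. For $\varphi\in C_b^2(\mathbb R^d)$ and $\psi\in C^1_b(\mathbb R^d)$, possibly complex-valued, consider the condition
$$
\varphi(\xi)-\varphi(\xi\mp e_i)=\psi(\xi\mp e_i)\quad\text{for all $i$, whenever }\xi\cdot\mathbf 1=\pm b. \tag{3.3}
$$
We call $\varphi$ *matching* if (3.3) holds with $\psi=0$. Write $\partial_p=p\cdot\nabla$. A probability measure $\mu$ is *balanced* if it is carried by $\{|s|\le b+1\}$ and $\int\partial_p^2\varphi\,d\mu=0$ for every matching $\varphi$.

**Lemma 3.2.** *Under a balanced measure $\mu$, the law of $[\eta]$ is invariant under translation by $\omega$, and $s$ is independent of $[\eta]$ with law $\varpi$. Moreover,*
$$
\int F(\eta)\,d\mu=\int\Phi(\eta)\,d\mu .
$$

*Proof.* Let $\chi$ be a character of $\mathbb T$ and $\zeta=\chi(\omega)$. For $f\in C_b^2(\mathbb R)$, the function $\varphi=f(s)\chi([\eta])$ satisfies $\partial_p^2\varphi=f''\chi$. It is matching if
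$$
f(b)=\bar\zeta f(c),\qquad f(-b)=\zeta f(-c). \tag{3.4}
$$
Given a continuous $g$, we seek a solution of $f''=g$ satisfying (3.4). We then cut it off outside a neighborhood of $[-b-1,b+1]$.

If $\zeta\neq1$, a solution exists, because the linear system for the two constants of integration has determinant
$$
(b-\bar\zeta c)(1-\zeta)+(b-\zeta c)(1-\bar\zeta)=L|1-\zeta|^2 .
$$
Hence $\int g(s)\chi\,d\mu=0$ for all $g$. Taking $g=1$ proves the invariance.

If $\zeta=1$, then (3.4) says that $f'$ has integral zero over both $[c,b]$ and $[-b,-c]$. This can be arranged exactly when the difference of the two integrals vanishes. That difference is
$$
\int_0^1\int_{x-b}^{x+c}g(s)\,ds\,dx=L\int g\,d\varpi .
$$
Apply this to $g-\int g\,d\varpi$. In both cases we obtain $\int g(s)\chi\,d\mu=\int g\,d\varpi\int\chi\,d\mu$, which proves the statement about $s$.

The last assertion follows from the invariance, Lemma 3.1 and bounded convergence. □

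### 3.3 The lower bound

We first modify the potential of the one-asset problem so that it detects every deviation from the optimal band. Let
$$
Q(s)=2a_0s-\tfrac23s^3-\nu=\tfrac23(b-s)(s-c)(s+L).
$$
On $[0,\infty)$, this function is positive exactly on $(c,b)$, and $\int_c^bQ=K$. Choose a smooth nonincreasing cutoff $\vartheta$ that equals one near $[0,b]$, vanishes on $[b+1,\infty)$, and satisfies $\int_b^\infty\vartheta|Q|\le K/2$.

Let $w$ be the even function with $w(0)=0$ and $w'=\nu+\vartheta Q$ on $[0,\infty)$. It is smooth with bounded derivatives, and $w(s)=a_0s^2-s^4/6$ near $[-b,b]$. Define
$$
\ell(s)=\tfrac12w''(s)+s^2-a_0,\qquad G(s,s')=K+\nu|s'-s|+w(s')-w(s),
$$
$$
\varrho(s,s')=1\wedge\operatorname{dist}\big((s,s'),\{(b,c),(-b,-c)\}\big).
$$
Note that $\ell=0$ on $[-b,b]$ and $G(b,c)=G(-b,-c)=0$.

**Lemma 3.3.** *There is $c_0>0$ such that $\ell\ge c_01_{\{|s|>b+1\}}$ and $G\ge c_0\varrho^2$.*

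*Proof.* For $s\ge0$ we have $\ell=\frac12\vartheta'Q+(1-\vartheta)(s^2-a_0)$. Since $b^2>a_0$, both terms are nonnegative and the first claim follows.

If $|s'|\ge|s|$, then $G\ge K/2$, by the choice of $\vartheta$ and because $w'\ge0$ on $[0,b]$. If $|s'|<|s|$, then
$$
G(s,s')=\nu\big(|s-s'|-|s|+|s'|\big)+\int_{[|s'|,|s|]\,\triangle\,[c,b]}\vartheta|Q| .
$$
The zeros of $Q$ at $b$ and $c$ are simple, so the integral is at least a constant times $\varrho(|s|,|s'|)^2$. This settles the case $ss'\ge0$, and also the case $c=0$. In the remaining case $\nu>0$ and $c>0$, and the first term is $2\nu|s'|$. The sum is then bounded away from zero. □

For a strategy with $J<\infty$, let $G_n$ and $\varrho_n$ be the values of $G$ and $\varrho$ at the exposures before and after the $n$-th order. Itô's formula gives
$$
\mathbb E\Big[\int_0^Ts_t^2\,dt+\sum_{\tau_n\le T}(K+\nu|m_n|)\Big]
=a_0T+\mathbb E\Big[\int_0^T\ell(s_t)\,dt+\sum_{\tau_n\le T}G_n\Big]+w(s_{0-})-\mathbb Ew(s_T). \tag{3.5}
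$$
Call a sequence $T_j\to\infty$ *regular* if $\mathbb Es_{T_j}^2=O(T_j)$. Since $\mathbb E\int_0^Ts_t^2\,dt=O(T)$, any sequence can be made regular by increasing its terms by at most one. Thus every long-term distribution is attained along a regular sequence.

**Lemma 3.4.** *Suppose that a strategy for $(\delta,p)$ satisfies $J\le a_0+M\delta$. Let $\mu$ be a long-term distribution attained along a regular sequence $(T_j)$. Then*
$$
a_0+\delta\int\|\eta\|^2d\mu\le J,\qquad \mu(|s|>b+1)\le C\delta. \tag{3.6}
$$
*If $\varphi$ and $\psi$ satisfy (3.3), then*
$$
\limsup_{j\to\infty}\Big|\frac12\int\partial_p^2\varphi\,d\mu-\frac1{T_j}\mathbb E\sum_{\tau_n\le T_j}\psi(\xi^{n+})\Big|
\le C\sqrt\delta\,\big(\|\varphi\|_{C^1}+\|\psi\|_{C^1}\big)+C\delta\|\varphi\|_{C^2}. \tag{3.7}
$$
*The constant $C$ depends only on $M,d,L,\kappa$.*

*Proof.* By regularity, $\mathbb Ew(s_{T_j})=o(T_j)$. So (3.5) yields
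$$
a_0+\delta\int\|\eta\|^2d\mu+\limsup_j\frac1{T_j}\mathbb E\Big[\int_0^{T_j}\ell(s_t)\,dt+\sum_{\tau_n\le T_j}G_n\Big]\le J .
$$
With Lemma 3.3 this gives (3.6). The expected number of orders per unit time is asymptotically at most $J/K$. The Cauchy–Schwarz inequality therefore gives
$$
\limsup_j\frac1{T_j}\mathbb E\sum_{\tau_n\le T_j}\varrho_n\le C\sqrt\delta .
$$

Next, we claim that
$$
|\varphi(\xi^{n-})-\varphi(\xi^{n+})-\psi(\xi^{n+})|\le C\big(\|\varphi\|_{C^1}+\|\psi\|_{C^1}\big)\varrho_n .
$$
This is clear if $\varrho_n=1$. Otherwise, moving $\xi^{n-}$ and $\xi^{n+}$ by at most $\varrho_n$ along $e_{j_n}$ produces a pair of points to which (3.3) applies.

Finally, apply Itô's formula to $\varphi(\xi_t)$, divide by $T_j$, and let $j\to\infty$. The generator between orders is $\frac12\partial_p^2+\frac12\kappa\delta\operatorname{Tr}[\Gamma D^2]$, so (3.7) follows. □

**Proposition 3.5.** *Let $p^\delta\to p\in\mathcal S$, and consider strategies with $J_\delta\le a_0+M\delta$. Their long-term distributions $\mu_\delta$ are tight. If $\mu_\delta\to\mu$ along a sequence $\delta\to0$, then $\mu$ is balanced, and along that sequence*
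$$
\liminf\frac{J_\delta-a_0}\delta\ge\int\|\eta\|^2d\mu\ge\int F(\eta)\,d\mu=\int\Phi(\eta)\,d\mu\ge\Lambda(p). \tag{3.8}
$$

*Proof.* The second moments of $\mu_\delta$ are bounded, by (3.6) and $\int s^2d\mu_\delta\le J_\delta$. The matching condition does not involve the weights. We may therefore pass to the limit in (3.6), and in (3.7) with $\psi=0$, to see that $\mu$ is balanced.

The nonnegative quadratic forms $\xi\mapsto\|\eta\|^2$ associated with $p^\delta$ converge locally uniformly to the one associated with $p$. So (3.6) gives the first inequality in (3.8). The equality is Lemma 3.2. □

### 3.4 An almost optimal strategy

Webster's rule handles the common factor, but the tracking errors accumulate and must also be removed. We remove them at the slow rate $\sqrt\delta$, by altering the sizes of orders that would be placed anyway.

**Proposition 3.6.** *Let $p,p'$ belong to a compact subset of $\mathcal S$, and suppose that $h=p'-p$ satisfies $|h|\le\delta^{1/4}$. For every $y\in\mathbb R^d$ there is a strategy for $(\delta,p')$ such that*
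$$
|J-a_0-\delta\Phi_p(y)|\le C\delta\big(\delta^{1/2}+|h|\delta^{-1/4}\big).
$$
*The constant $C$ depends only on the compact set and on $d,L,\kappa$.*

*Proof. Step 1. The reference process.* Let $\bar s$ start at zero, follow $B$, and jump from $\pm b$ to $\pm c$. Then $\bar s=B-N$, where $N$ counts the visits to $b$ minus the visits to $-b$. With the notation of Section 3.1 for the weights $p$, put
$$
\bar\xi_t=\bar s_tp+y^{N_t}=Py+B_tp-k^{N_t}.
$$
When $N$ moves from $n-1$ to $n$, this process sells one unit of asset $i_n$. When $N$ moves from $n$ to $n-1$, it buys that unit back.

The process $\bar\xi$ is bounded, and its jumps do not change the value of a matching function. By Itô's formula, its long-term distributions are balanced. They are carried by $\{\eta\in V,\ \Phi(\eta)=\Phi(y)\}$. Hence (3.1) and Lemma 3.2 give
$$
\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\|y^{N_t}\|^2dt=\Phi(y). \tag{3.9}
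$$
By (3.5), the exposure and trading costs of $\bar\xi$ have average $a_0$.

Let $g^i_t$ be the last time up to $t$ at which asset $i$ is traded, or zero if there is none. Every block of $C$ consecutive terms of $(i_n)$ contains all indices, since two successive jumps of $k_i$ are separated by at most $1/p_i+d$ other jumps. So every asset is traded in $(u,u+1]$ if $|B_{u+1}-B_u|\ge C+2b$. Independence of the increments of $B$ gives
$$
\mathbb P(t-g_t^i>u)\le Ce^{-u/C}. \tag{3.10}
$$

*Step 2. The strategy.* For the parameters $(\delta,p')$, the noise is $pB+X$, where $X=hB+\sqrt{\kappa\delta}\,W$ takes values in $H$. Define
$$
Z_t=\int_0^te^{-\sqrt\delta(t-u)}dX_u,\qquad R^i_t=\sqrt\delta\int_{g^i_t}^tZ^i_u\,du .
$$
Trade to $y^0$ at time zero. Whenever $\bar\xi$ trades asset $i$, at time $\tau$ say, place the same order with the correction $-R^i_{\tau-}$ added. Since $X_t=Z_t+\sqrt\delta\int_0^tZ_u\,du$, the resulting position satisfies
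$$
\xi=\bar\xi+Z+R,\qquad s=\bar s+x,\qquad x:=R\cdot\mathbf 1 .
$$
Because $Z\in H$, the process $x$ is constant between orders. Its jumps $\Delta x_\tau$ are the corrections.

Put $\varsigma=\delta^{1/2}+|h|^2\delta^{-1/2}$. The Gaussian variable $Z_t$ satisfies $\|Z_t\|_{L^4}^2\le C\varsigma$. By the inequalities of Minkowski and Hölder,
$$
\|R^i_t\|_{L^2}\le\sqrt\delta\int_0^t\mathbb P(t-g^i_t>u)^{1/4}\,\|Z_{t-u}\|_{L^4}\,du .
$$
Also, $|R|^2$ has derivative $2\sqrt\delta\,R\cdot Z$ between orders and drops by $(\Delta x_\tau)^2$ at each order. With (3.10), these facts give
$$
\mathbb E|R_t|^2\le C\delta\varsigma,\qquad 
\mathbb E\sum_{\tau\le T}(\Delta x_\tau)^2\le2\sqrt\delta\int_0^T\mathbb E\big[|R_t||Z_t|\big]dt\le C\delta\varsigma T. \tag{3.11}
$$

*Step 3. Exposure and trading costs.* Let $\epsilon_\tau=\pm1$ be the sign of the barrier reached at time $\tau$. The order has size $m_\tau=-\epsilon_\tau+\Delta x_\tau$, so
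$$
0\le|m_\tau|-(1-\epsilon_\tau\Delta x_\tau)\le\tfrac12(\Delta x_\tau)^2 .
$$
The process $w'(\bar s_t)$ is continuous and equals $\nu\epsilon_\tau$ at the order times. It satisfies $dw'(\bar s_t)=-2\bar s_t\,dt+w''(\bar s_t)\,dB_t$. Integration by parts gives
$$
\mathbb E\Big[\int_0^T2\bar s_tx_t\,dt-\nu\sum_{\tau\le T}\epsilon_\tau\Delta x_\tau\Big]=-\mathbb E[w'(\bar s_T)x_T],
$$
which is bounded in $T$. Thus the terms of the cost that are linear in $x$ cancel in the average. By (3.11), the exposure and trading costs have average $a_0+O(\delta\varsigma)$.

*Step 4. Composition cost.* The composition relative to $p'$ is
$$
\xi-sp'=y^N+Y,\qquad Y=Z+R-xp'-\bar sh,
$$
and $\mathbb E|Y_t|^2\le C\varsigma$.

The order times and the traded assets depend only on $B$. Given $B$, the variable $Y_t$ is therefore affine in $W$, and $\mathbb E[Y_t\mid B]$ is obtained by setting $W=0$. The estimates of Step 2 bound its $L^2$ norm by $C|h|\delta^{-1/4}$. Since $y^{N_t}$ is bounded and depends only on $B$,
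$$
\Big|\mathbb E\sum_i\frac{(y^{N_t}+Y_t)_i^2}{p_i'}-\mathbb E\|y^{N_t}\|^2\Big|\le C\big(|h|+|h|\delta^{-1/4}+\varsigma\big).
$$
Combine this with (3.9) and Step 3, and use $\varsigma\le\delta^{1/2}+|h|\delta^{-1/4}$. □

### 3.5 Conclusion of the proof

*Part (i).* The upper bound is Proposition 3.6, with $p'=p^\delta$ and $y$ a minimizer of $\Phi_p$. The lower bound is Proposition 3.5, applied to strategies with $J_\delta\le a_\delta(p^\delta)+\delta^2$.

*Part (ii).* The upper bound is Proposition 3.6 with $h=0$. For the lower bound, let $\mu_\delta$ be a long-term distribution of a $\delta^2$-optimal strategy. Choose $q\in\mathbb N$ with $qp\in\mathbb Z^d$, so that $q\omega=0$.

Mollifying $F$ at scale $\sqrt\delta$ gives a periodic function $\tilde F$ with
$$
|\tilde F-F|\le C\sqrt\delta,\qquad \|\tilde F\|_{C^1}\le C,\qquad \|\tilde F\|_{C^2}\le C/\sqrt\delta .
$$
Write $\tilde F=\sum_{\zeta^q=1}F_\zeta$, where $F_\zeta=\frac1q\sum_{n=0}^{q-1}\zeta^{-n}\tilde F(\cdot+n\omega)$. Then $F_\zeta(\cdot+\omega)=\zeta F_\zeta$, and Lemma 3.1 gives $|F_1-\Phi|\le C\sqrt\delta$.

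For $\zeta\ne1$, the proof of Lemma 3.2 provides $f$ satisfying (3.4) with $f''=1$ on $[-b-1,b+1]$. The function $f(s)F_\zeta(\eta)$ is matching, so Lemma 3.4 gives $|\int F_\zeta\,d\mu_\delta|\le C\sqrt\delta$. Therefore
$$
\int\|\eta\|^2d\mu_\delta\ge\int F\,d\mu_\delta\ge\Lambda(p)-C\sqrt\delta,
$$
and (3.6) gives the lower bound.

*Part (iii).* Apply Proposition 3.6 with both weight vectors equal to $p^\delta$. Since $\Lambda(p^\delta)\le\Lambda_0(p^\delta)\to\Lambda_0(p)$, this gives the upper bound.

For the lower bound, again take $\delta^2$-optimal strategies. Let $(i,j)\in\mathcal C(p)$, and let $l$ be a nonzero integer multiple of $n_{ji}e_i-n_{ij}e_j$. The function $e^{2\pi\mathrm i\,l\cdot\xi}$ is matching, so (3.7) gives
$$
(l\cdot p^\delta)^2\,\Big|\int e^{2\pi\mathrm i\,l\cdot\xi}\,d\mu_\delta\Big|\le C_l\sqrt\delta .
$$
By hypothesis $(l\cdot p^\delta)^2/\sqrt\delta\to\infty$. Hence $n_{ji}\xi_i-n_{ij}\xi_j$ is uniform modulo one under every limit distribution $\mu$. Each term of the sum in (2.1) then has integral zero, so $\int\Phi\,d\mu=\Lambda_0(p)$. The claim follows from (3.8). □

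## 4 Long-term distribution

*Proof of Theorem 2.3.* By Theorem 2.2(i), Proposition 3.5 applies and the left side of (3.8) equals $\Lambda(p)$. All inequalities in (3.8) are therefore equalities. Thus $\|\eta\|^2=F(\eta)$ and $\Phi(\eta)=\Lambda(p)$ almost surely, which by (3.1) means $\eta\in V^*$. The other assertions follow from Lemma 3.2. □

*Proof of Theorem 2.4. Step 1.* Suppose that $o_{ij}=\frac12$ for some pair, and consider $\Phi(te_i)$ for small $t$. The terms of (2.1) with zero shift change by $O(t^2)$. The terms with shift $\frac12$ that involve the index $i$ decrease linearly in $|t|$, because
$$
\langle x+\tfrac12\rangle^2=\tfrac14-|x|+x^2\qquad\text{for }|x|\le\tfrac12 .
$$
There is at least one such term, so $\Phi(0)>\Lambda(p)$.

*Step 2.* By mollifying a suitable function of $\Phi$, we obtain a smooth $\psi\ge0$ that is invariant under $\mathbb Z^d+\mathbb Rp$, vanishes on $\{\Phi=\Lambda(p)\}$, and is at least one on a neighborhood $O$ of the origin. Let $f\in C_b^2(\mathbb R)$ equal $s^2/L$ on $[-b-1,b+1]$. Since $b^2-c^2=L$, the functions $\varphi=f(s)\psi(\xi)$ and $\psi$ satisfy (3.3).

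Suppose that (2.2) fails. Then there is a sequence $\delta\to0$, and for each of its terms a regular sequence $(T_j)$, along which the averages in (2.2) exceed a fixed positive number. After passing to subsequences, we may assume that the occupation measures converge to $\mu_\delta$, and that $\mu_\delta\to\mu$. By Theorem 2.3, $\psi=0$ holds $\mu$-almost surely. Consequently
$$
\int\psi\,d\mu_\delta\to0,\qquad \int\partial^2_{p^\delta}\varphi\,d\mu_\delta\to\int f''(s)\psi\,d\mu=0 .
$$
Since $1_O\le\psi$, the first limit shows that the fraction of time spent in $O$ vanishes. The second limit and (3.7) show the same for the frequency of orders ending in $O$. This contradiction proves (i).

*Step 3.* If all $o_{ij}$ vanish, then $y=0$ minimizes every term in (2.1). The strategies of Proposition 3.6 with $y=0$ and $p'=p^\delta$ are then asymptotically optimal. They satisfy $\sup_t\mathbb E|\xi_t-\bar\xi_t|^2\le C\varsigma\to0$.

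Under any of their limit distributions, we therefore have $\eta\in V$, and $[\eta]$ lies in the closed subgroup of $\mathbb T$ generated by $\omega$. By invariance, the law of $[\eta]$ is the Haar measure of that subgroup, which charges every neighborhood of zero. On $V$ we have $\|\eta\|^2=F(\eta)$, so $\eta$ is small when $[\eta]$ is close to zero. Finally, $s$ is independent of $[\eta]$, and $0$ is in the support of $\varpi$. This proves (ii). □

## 5 Interpretation of results

### 5.1 Dependence on the Merton weights

An *exact covering system* is a partition of $\mathbb Z$ into finitely many residue classes.

**Proposition 5.1.** *For every $p\in\mathcal S$,*
$$
\Lambda_0(p)-\frac{d-1}{12}\le\Lambda(p)\le\Lambda_0(p).
$$
*The upper bound is attained if and only if $\mathcal C(p)=\emptyset$, and these are exactly the continuity points of $\Lambda$. The lower bound is attained if and only if $1/p_1,\dots,1/p_d$ are the moduli of an exact covering system.*

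*Proof. Step 1.* The terms of the sum in (2.1) are nonzero, have mean zero, and are mutually orthogonal in $L^2([0,1]^d)$. So their sum takes negative values if $\mathcal C(p)\ne\emptyset$. Weights with $\mathcal C=\emptyset$ are dense, hence $\Lambda$ is discontinuous at such a $p$.

If $\mathcal C(p)=\emptyset$ and $p'\to p$, then the products $n_{ij}n_{ji}$ for the pairs in $\mathcal C(p')$ tend to infinity. Thus $\Lambda(p')\to\Lambda_0(p)=\Lambda(p)$.

*Step 2.* In the notation of Section 3.1, $U(t)$ is congruent modulo one to $U_0(t):=\langle t+y\cdot\mathbf 1\rangle$. Hence $U^2\ge U_0^2$ and $\mathcal M[U^2]\ge\frac1{12}$. By (3.2), this is the lower bound.

Suppose that $U$ and $U_0$ differ somewhere. By right-continuity, $U^2>U_0^2$ at some time $t_0$ at which both $u$ and $U_0$ are continuous. The flow $y+tp$ on $\mathbb R^d/\mathbb Z^d$ spends a positive fraction of time in every neighborhood of $y+t_0p$, so $\mathcal M[U^2]>\frac1{12}$.

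Equality thus holds exactly when $U=U_0$. Both functions have slope one and mean zero, so this is equivalent to their having the same jumps. In other words,
$$
\text{the progressions }(\tfrac12-y_i+\mathbb Z)/p_i,\ i=1,\dots,d,\ \text{ partition a translate of }\mathbb Z. \tag{5.1}
$$
An offset $y$ with this property exists exactly when the numbers $1/p_i$ are the moduli of an exact covering system. □

### 5.2 Identical assets

**Corollary 5.2.** *If $p=\mathbf 1/d$, then*
$$
\Lambda(p)=\frac{d^2-1}{12},\qquad \Phi_p(0)=2\Lambda(p).
$$
*The set $V^*$ consists of the $d!$ permutations of*
$$
\frac1{2d}\,(1-d,\ 3-d,\ \dots,\ d-3,\ d-1).
$$

*Proof.* The residue classes modulo $d$ partition $\mathbb Z$, so Proposition 5.1 gives $\Lambda(p)$. The value $\Phi_p(0)$ is read off from (2.1).

Let $\eta=Py$ with $y\in[-\frac12,\frac12]^d$. By (5.1), $\eta\in V^*$ exactly when the $y_i$ are distinct modulo one and lie in a single coset of $\frac1d\mathbb Z$. In increasing order they then form a progression with step $1/d$, and $P$ subtracts their mean. □

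In the limit, the holdings of identical assets thus form a ladder with rungs $1/d$ of a trade apart. The strategy of Proposition 3.6 sells the asset on the top rung, which moves to the bottom, or buys the asset on the bottom rung, which moves to the top. The same construction centered at the Merton portfolio, with $y=0$, has twice the first-order loss.

### 5.3 Two risky assets

**Corollary 5.3.** *Let $d=2$, and let $\mu$ be a limit distribution as in Theorem 2.3. Then $s$ and $\eta_1$ are independent under $\mu$, and $s$ has law $\varpi$.*

(i) *If $p_1$ is irrational, then $\Lambda(p)=1/(12p_1p_2)$ and $\eta_1$ is uniform on $[-\frac12,\frac12]$.*

(ii) *If $p_1=k/q$ in lowest terms, then $\Lambda(p)=(1-q^{-2})/(12p_1p_2)$ and $\eta_1$ is uniform on the $q$ points $(2j-q-1)/(2q)$, $j=1,\dots,q$.*

*Proof.* The coordinate $\eta_1$ identifies $V$ with $[-\frac12,\frac12]$, the torus $\mathbb T$ with $\mathbb R/\mathbb Z$, and $\omega$ with $-p_1$. In case (i), the only invariant law is the uniform one.

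In case (ii), we have $n_{12}n_{21}=q^2p_1p_2$ and $n_{21}\eta_1-n_{12}\eta_2=q\eta_1$. Also, $o_{12}=\frac12$ exactly when $q$ is even. Formula (2.1) now gives $\Lambda(p)$ and shows that $V^*$ consists of the stated points. They form a single orbit of $\omega$, so they have equal mass.

In both cases $[\eta]$ determines $\eta$ almost surely, and the independence follows from Theorem 2.3. □

For weights with denominator $q$, the long-term distribution of the kind simulated in [3] therefore splits into $q$ parallel ridges as the correlation tends to one. The Merton portfolio lies on a ridge if $q$ is odd, and midway between two ridges if $q$ is even.
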